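# A telescoping proof of convergence for projected fixed-point methods for the horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kumar, Deepmala and Das proved that their projected fixed-point method for the horizontal linear complementarity problem converges for $H_+$-matrices, given an $H$-compatible splitting and entrywise sign and size conditions. We prove this theorem by summing one triangle inequality over the iterations. The proof uses no spectral radius, weight vector or theorem on matrix splittings, and it also gives existence and uniqueness of the solution. Their companion theorem for the Gauss–Seidel variant is false as printed, as we show by an example of order two. The same summation proves it once its size condition is also imposed below the diagonal.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $HLCP(A,B,q)$ asks for $x,y\in\mathbb R^n$ with
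$$By-Ax=q,\qquad x^Ty=0,\qquad x,y\ge 0.\tag{1}$$
The case $B=I$ is the linear complementarity problem (LCP). For the solvability theory of (1), see [9].

Mezzadri and Galligani solved (1) by projected splitting methods [5] and by modulus-based methods [6]. Building on these and on Fang's method for the LCP [2], Kumar, Deepmala and Das [3] introduced two projected fixed-point methods. The main convergence theorem for their general splitting method is [3, Theorem 3.3]. Its proof bounds the inverse of an $H$-matrix by the inverse of its comparison matrix, obtains a positive vector from an auxiliary splitting of $A$, and uses this vector to bound a spectral radius. Quoting the theorem on regular splittings would shorten the proof, but only by moving the work into that theorem. Recent analyses of related methods also use spectral radii or contraction estimates [4, 8].

We show that none of these steps is needed. If the splitting matrix is not inverted, the error inequality telescopes, and the definition of an $H$-matrix then bounds the sum of all the errors.

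The ingredients have earlier sources. Telescoping is the device that bounds the Neumann series in the classical proof for weak regular splittings [7, Sect. 2.4]. Here it is applied directly to the errors of the nonlinear iteration. Componentwise inequalities between successive projected iterates were used by Ahn [1]. The entrywise identity (6) below occurs in [3, Eqs. (8)–(11)], and we verify it again.

Section 2 fixes the notation. Section 3 proves [3, Theorem 3.3] in full, with fewer hypotheses, and then a corrected form of the Gauss–Seidel result [3, Theorem 3.5]. Section 4 shows that our error bound can be attained and that a correction is necessary.

## 2 Preliminaries

Inequalities and absolute values are taken entrywise. We write $A=D_A-L_A-U_A$, where $D_A$ is diagonal, $L_A$ is strictly lower triangular and $U_A$ is strictly upper triangular, and likewise for $B$. For $s\in\mathbb R^n$, put $s_+=\max\{0,s\}$ and $s_-=\max\{0,-s\}$.

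**Definition 2.1** The comparison matrix $\langle X\rangle$ of a square matrix $X$ has diagonal entries $|X_{ii}|$ and off-diagonal entries $-|X_{ij}|$.

**Definition 2.2** A nonsingular matrix $X$ is an $M$-matrix if its off-diagonal entries are nonpositive and $X^{-1}\ge0$. A matrix $X$ is an $H$-matrix if $\langle X\rangle$ is an $M$-matrix, and an $H_+$-matrix if its diagonal is also positive.

**Definition 2.3** A splitting $B=M_2-N_2$ is $H$-compatible if $\langle B\rangle=\langle M_2\rangle-|N_2|$.

We use two elementary facts. For $s,t\in\mathbb R^n$ and $X\in\mathbb R^{n\times n}$,
$$\langle X\rangle|s|\le|Xs|\le|X||s|,\qquad |s_+-t_+|+|s_--t_-|=|s-t|.\tag{2}$$
The first is the triangle inequality in each row. The second holds because $s_+-t_+$ and $t_--s_-$ have sum $s-t$ and do not have opposite signs in any component.

## 3 Main results

Fix positive diagonal matrices $\phi_1,\phi_2$ and a splitting $B=M_2-N_2$. Put
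$$P=A\phi_1,\qquad Q=B\phi_2,\qquad M=M_2\phi_2,\qquad N=N_2\phi_2,$$
so that $Q=M-N$. Both methods rest on the following reformulation from [3].

**Theorem 3.1** *The map $s\mapsto(\phi_1s_+,\phi_2s_-)$ is a bijection from the solutions of*
$$Ms=Ns+(Q-P)s_+-q\tag{3}$$
*onto the solutions of $HLCP(A,B,q)$.*

*Proof* The map sends $\mathbb R^n$ bijectively onto the pairs $x,y\ge0$ with $x^Ty=0$, with inverse $s=\phi_1^{-1}x-\phi_2^{-1}y$. Equation (3) says that $Qs_--Ps_+=q$, which is $By-Ax=q$. ∎

**Method 3.1** [3] Choose $s^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, solve
$$Ms^{(k+1)}=Ns^{(k)}+(Q-P)s_+^{(k)}-q,\tag{4}$$
and put $x^{(k)}=\phi_1s_+^{(k)}$ and $y^{(k)}=\phi_2s_-^{(k)}$.

**Theorem 3.2** *Let $A,B$ be $H_+$-matrices and let $B=M_2-N_2$ be $H$-compatible. Assume that $D_B\phi_2\ge D_A\phi_1$ and that*
$$|Q_{ij}|\le|P_{ij}|,\qquad A_{ij}B_{ij}\ge0\qquad\text{for all } i\ne j.$$
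*Then $M$ is nonsingular, $HLCP(A,B,q)$ has a unique solution $(\phi_1s^*_+,\phi_2s^*_-)$, and the pairs $(x^{(k)},y^{(k)})$ of Method 3.1 converge to it for every $s^{(0)}$. Moreover, with $R=|N|+|Q-P|$,*
$$\sum_{k=1}^\infty|s^{(k)}-s^*|\le\langle P\rangle^{-1}R\,|s^{(0)}-s^*|.\tag{5}$$

*Proof* By the entrywise assumptions, $|Q-P|$ has diagonal entries $Q_{ii}-P_{ii}$ and off-diagonal entries $|P_{ij}|-|Q_{ij}|$. Thus $|Q-P|=\langle Q\rangle-\langle P\rangle$, and $H$-compatibility gives
$$\langle M\rangle=\langle Q\rangle+|N|=\langle P\rangle+R.\tag{6}$$
Let $s^{(k)}$ and $t^{(k)}$ be two sequences satisfying (4), and put $e_k=|s^{(k)}-t^{(k)}|$. By (6), (2) and (4),
$$(\langle P\rangle+R)e_{k+1}\le|M(s^{(k+1)}-t^{(k+1)})|\le Re_k .$$
Hence $\langle P\rangle e_{k+1}\le Re_k-Re_{k+1}$. Sum over $k=0,\dots,m-1$, discard $-Re_m\le0$, and multiply by $\langle P\rangle^{-1}=\phi_1^{-1}\langle A\rangle^{-1}\ge0$. This gives
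$$e_1+\dots+e_m\le\langle P\rangle^{-1}Re_0\qquad\text{for every }m.\tag{7}$$
If $s^*$ solves (3), we may take $t^{(k)}=s^*$ for all $k$. Then (5) follows, so $s^{(k)}\to s^*$ and $(x^{(k)},y^{(k)})\to(\phi_1s^*_+,\phi_2s^*_-)$.

It remains to prove nonsingularity and unique solvability, which are assumed in [3]. If $Mz=0$, then $\langle P\rangle|z|\le\langle M\rangle|z|\le0$, so $z=0$. Taking $t^{(k)}=s^{(k+1)}$ in (7) shows that $\sum_k|s^{(k+1)}-s^{(k)}|$ is finite. Hence $s^{(k)}$ has a limit, which solves (3) by continuity. The solution is unique because $s^{(k)}$ converges to every solution. Theorem 3.1 transfers this to (1). ∎

**Remark 3.1** The hypotheses of [3, Theorem 3.3] include all those of Theorem 3.2. That theorem also assumes an $H$-splitting of $A$ and that $M$ is an $H$-matrix. Neither assumption is used above.

**Remark 3.2** The summation also gives a linear rate. Put $c=\|\langle P\rangle^{-1}R\|_1$ and $\sigma_k=\sum_{j\ge k}\|s^{(j)}-s^*\|_1$. Applying (5) with initial vector $s^{(k)}$ gives $\sigma_{k+1}\le c(\sigma_k-\sigma_{k+1})$, that is, $\sigma_{k+1}\le\frac{c}{1+c}\sigma_k$.

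We now turn to the Gauss–Seidel variant.

**Method 3.2** [3] Let $B$ have positive diagonal. Take $M_2=D_B$ and put $L=L_A\phi_1$. Replace (4) by
$$Ms^{(k+1)}=Ns^{(k)}+(Q-P-L)s_+^{(k)}+Ls_+^{(k+1)}-q.\tag{8}$$

Since $M$ is positive diagonal and $L$ is strictly lower triangular, (8) determines $s^{(k+1)}$ one component at a time. Its fixed points are the solutions of (3). With the upper triangular matrix $V=M-P-L$, it reads
$$Ms^{(k+1)}=Vs_+^{(k)}+Ls_+^{(k+1)}-Ns_-^{(k)}-q.\tag{9}$$

**Theorem 3.3** *Let $B$ have positive diagonal, and put $M=D_B\phi_2$ and $K=M-|M-P|$. Assume that some vector $v\ge0$ satisfies $v^TK>0$ and $v^T\langle Q\rangle>0$. Then $HLCP(A,B,q)$ has a unique solution, and Method 3.2 converges to it for every $s^{(0)}$.*

*Proof* For two sequences satisfying (9), put $u_k=|s_+^{(k)}-t_+^{(k)}|$ and $w_k=|s_-^{(k)}-t_-^{(k)}|$. By (2), $u_k+w_k=|s^{(k)}-t^{(k)}|$ and
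$$M(u_{k+1}+w_{k+1})\le|V|u_k+|L|u_{k+1}+|N|w_k.$$
Since $K=M-|V|-|L|$ and $\langle Q\rangle=M-|N|$, this is
$$Ku_{k+1}+\langle Q\rangle w_{k+1}\le|V|(u_k-u_{k+1})+|N|(w_k-w_{k+1}).$$
Summing and multiplying by $v^T$, we obtain
$$v^TK\sum_{k=1}^m u_k+v^T\langle Q\rangle\sum_{k=1}^m w_k\le v^T(|V|u_0+|N|w_0).$$
Both row vectors on the left are positive, so $\sum_k|s^{(k)}-t^{(k)}|$ is finite. As before, the choice $t^{(k)}=s^{(k+1)}$ shows that $s^{(k)}$ converges to a solution of (3). Taking for $t^{(k)}$ any fixed solution shows that this solution equals the limit. ∎

The hypothesis of Theorem 3.3 is a weighted diagonal dominance condition, in the spirit of those in [5]. It yields the corrected form of [3, Theorem 3.5].

**Corollary 1** *Let $A,B$ be $H_+$-matrices with $|Q_{ij}|\le|P_{ij}|$ for all $i\ne j$. Put $M=D_B\phi_2$ and $C=L_A+U_A$. Assume one of the following:*

1. *$\phi_2\phi_1^{-1}\le D_B^{-1}D_A$, and $2M\phi_1^{-1}-D_A-|C|$ is an $M$-matrix;*
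2. *$\phi_2\phi_1^{-1}\ge D_B^{-1}D_A$.*

*Then $HLCP(A,B,q)$ has a unique solution, and Method 3.2 converges to it for every $s^{(0)}$.*

*Proof* In the first case $K=(2M\phi_1^{-1}-D_A-|C|)\phi_1$, and in the second $K=\langle A\rangle\phi_1$. In both cases $K^{-1}\ge0$. Also $\langle Q\rangle\ge K$ entrywise, so Theorem 3.3 applies with $v^T=(1,\dots,1)K^{-1}$. ∎

**Remark 3.3** In [3, Theorem 3.5], the inequality $|Q_{ij}|\le|P_{ij}|$ is assumed only for $i<j$, together with agreement of the signs of these entries. The proof there uses the identity $|V-N|=|V|-|N|$. Below the diagonal this reads $|N_{ij}|=-|N_{ij}|$, which holds only when $B$ is upper triangular. Corollary 1 contains that case and needs no sign condition. For general $B$, the printed statement fails by Example 2.

**Remark 3.4** The other two convergence theorems of [3], numbered 3.2 and 3.4 there, assume that a solution exists and that the spectral radius $\rho(T)$ is less than one. Here, respectively,
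$$T=|M^{-1}|(|N|+|Q-P|),\qquad T=(I-|M^{-1}L|)^{-1}|M^{-1}|(|N|+|Q-P-L|).$$
These theorems need no new argument. The inverse $(I-|M^{-1}L|)^{-1}$ is a finite sum of nonnegative powers. So (2), with (4) or (8), gives $|s^{(k)}-s^*|\le T^k|s^{(0)}-s^*|\to0$ for every solution $s^*$ of (3).

## 4 Numerical examples

Both examples are computed exactly.

**Example 1** Take
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B=M_2=2I,\qquad \phi_1=\phi_2=I,\qquad q=0.$$
Theorem 3.2 applies and $s^*=0$. From $s^{(0)}=(1,1)^T$, Method 3.1 gives $s^{(k)}=2^{-k}(1,1)^T$. Both sides of (5) equal $(1,1)^T$, so the bound is attained.

**Example 2** For $\beta>1/2$, take
$$A=\begin{pmatrix}1&-\beta\\0&1\end{pmatrix},\quad B=\begin{pmatrix}1&-1/2\\1&1\end{pmatrix},\quad q=\begin{pmatrix}2\beta\\\beta-1\end{pmatrix},\quad \phi_1=I,\quad\phi_2=\beta I.$$
Both $A$ and $B$ are $H_+$-matrices. For Method 3.2 we have $M=\beta I$ and
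$$(M^{-1}U_A\phi_1)_{12}=1,\qquad (M^{-1}N)_{12}=1/2.$$
Thus the sign and size assumptions of [3, Theorem 3.5] hold. Its parameter condition 1 holds for $1/2<\beta<1$, since $(2\beta-1)I-|C|$ is then a triangular $M$-matrix. Its condition 2 holds for $\beta\ge1$.

By [9], problem (1) has a unique solution for every $q$ if the determinant is positive for each matrix whose $j$th column, for every $j$, is the $j$th column of $A$ or of $B$. Here the four determinants are $1$, $1$, $3/2$ and $1+\beta$. The unique solution corresponds to $s^*=(-1,1)^T$.

Put $\tau=1-1/\beta\in(-1,1)$ and $z=s-s^*$. In the quadrant $s_1<0<s_2$, one step of (9) is
$$(z_1,z_2)\longmapsto(z_2,\,-z_1+\tau z_2).$$
This map preserves the quadratic form
$$g(z)=z_1^2-\tau z_1z_2+z_2^2\ge\tfrac12(z_1^2+z_2^2).$$
Start from $s^{(0)}=(-1/2,1)^T$, where $g=1/4$. Every point with $g=1/4$ has $|z_1|,|z_2|<1$, so it lies in the quadrant. By induction, $g(s^{(k)}-s^*)=1/4$ for all $k$, and Method 3.2 does not converge to the solution. For $\beta=1$, the iterates form the cycle
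$$(-\tfrac12,1)\to(-1,\tfrac12)\to(-\tfrac32,1)\to(-1,\tfrac32)\to(-\tfrac12,1).$$

Hence [3, Theorem 3.5] fails as printed under either parameter condition. The example also contradicts [3, Corollary 1], since $\phi_1=D_B$, $\phi_2=\beta D_A$ and $\beta>(1+\rho(D_A^{-1}|C|))/2=1/2$.

## 5 Conclusion

The convergence theorem of [3] for Method 3.1 follows from one entrywise identity, the triangle inequality and a telescoping sum. Under its hypotheses, the same argument gives unique solvability, a bound on the total error and a linear rate. The corresponding theorem for Method 3.2 is false as printed. It holds, with no sign condition, when its size condition is imposed on all off-diagonal entries.

## References

1. B. H. Ahn, Solution of nonsymmetric linear complementarity problems by iterative methods, J. Optim. Theory Appl., 33 (1981) 175–185.
2. X. M. Fang, General fixed-point method for solving the linear complementarity problem, AIMS Mathematics, 6(11) (2021) 11904–11920.
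3. B. Kumar, Deepmala and A. K. Das, Projected fixed point iterative method for large and sparse horizontal linear complementarity problem, Indian J. Pure Appl. Math., 55 (2024) 716–725.
4. C.-X. Li and S.-L. Wu, Max-min iterative methods and global error bounds for the extended horizontal linear complementarity problem, arXiv:2509.14491.
5. F. Mezzadri and E. Galligani, Splitting methods for a class of horizontal linear complementarity problems, J. Optim. Theory Appl., 180 (2019) 500–517.
6. F. Mezzadri and E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, Numer. Algorithms, 83 (2020) 201–219.
7. J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York (1970).
8. A. K. S. Sengar, B. Kumar and Deepmala, Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems, arXiv:2612.14507.
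9. R. Sznajder and M. S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, Linear Algebra Appl., 223–224 (1995) 695–715.
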